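Claude

*Autonomous unpublished manuscript*

*Mathematics*

# A Short Proof of the Kvatadze–Pharjiani Bounds for Kernel Density Estimates from Dependent Observations

**ABSTRACT.** Let $\{\xi_j,X_j\}_{j\ge1}$ be a strictly stationary sequence in which the observations $X_j$ are conditionally independent. The controlling variables $\xi_j$ take two values and either are independent or form a regular Markov chain. Kvatadze and Pharjiani bounded the mean integrated squared error of the Rosenblatt–Parzen estimate in this model, for a bounded symmetric kernel of order $s$ and conditional densities with a bounded, continuous, square-integrable $s$-th derivative. We give a short, self-contained proof of both their bounds, with smaller remainders. In the first case the observations are themselves independent. In the second, dependence adds one explicit term to the error.

**Key words:** kernel estimate, conditional independence, Markov chain, mean integrated squared error

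Kvatadze and Pharjiani [1] obtained two bounds for the error of a kernel estimate built from controlled observations. Independent controlling variables with $r$ values are treated in [2]. The proof in [1] fixes the controlling trajectory, enumerates the visits to each state, and splits the estimate into two estimates whose sample sizes are random and possibly zero. It then uses Nadaraya's bias and variance formulas [3] and, for chains, a variance bound from [4].

The present proof does not split the sample and assumes none of these results. A mean squared error depends only on the distributions of pairs of observations, and here these can be written down in one line.

The ingredients are known. It is familiar in the theory of hidden Markov models that independent states produce an independent sample from a mixture. Abraham, Gassiat and Naulet [5, Section 2.1] express the joint densities of a two-state model through the mixture and the difference of its components. Comparing the error with that of an independent sample is also customary (see, e.g., [6]). The contribution of this note is to reduce the theorems of [1] to these facts.

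Throughout,

$$\{\xi_j,X_j\}_{j\ge1},\qquad \xi_j:\Omega\to\Xi,\quad X_j:\Omega\to R, \tag{1}$$

is a strictly stationary sequence on a probability space $(\Omega,F,P)$.

**Definition 1.** The observations in (1) are *conditionally independent* if, for every $n$, given $(\xi_1,\dots,\xi_n)$ the variables $X_1,\dots,X_n$ are independent and the law of $X_j$ depends on $\xi_j$ alone.

**Definition 2.** They have *chainwise dependence* if, in addition, $\{\xi_j\}$ is a finite Markov chain.

## Some facts on kernel estimates from independent samples

We write $\|\cdot\|$ for the norm of $L_2(R)$, $*$ for convolution and $D$ for variance. Fix an even number $s\ge2$. As in [1], the class $H_s$ consists of the bounded even Borel functions $k$ with $\int u^s|k(u)|\,du<\infty$ and

$$\int k(u)\,du=1,\qquad \int u^mk(u)\,du=0\quad(1\le m<s),\qquad \alpha=\int u^sk(u)\,du\ne0 .$$

Such functions belong to $L_2$. The class $W_s$ consists of the $s$ times differentiable functions whose $s$-th derivative is continuous, bounded and in $L_2$.

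Take $k\in H_s$ and positive numbers $a_n$ with

$$a_n\to\infty,\qquad a_n=o(n), \tag{2}$$

and put $K_n(x)=a_nk(a_nx)$. The Rosenblatt–Parzen estimate [7, 8] based on an independent sample $Y_1,\dots,Y_n$ with density $g$ is $n^{-1}\sum_jK_n(x-Y_j)$. Its mean is $K_n*g$ and its variance is $n^{-1}[K_n^2*g-(K_n*g)^2]$. Since $\int K_n^2*g=\|K_n\|^2=a_n\|k\|^2$, we have $K_n*g\in L_2$, and the mean integrated squared error equals

$$U_n(g)=\|K_n*g-g\|^2+\frac{a_n}{n}\|k\|^2-\frac1n\|K_n*g\|^2 . \tag{3}$$

The behaviour of the first term is classical [3]. We prove it by the standard Taylor argument (cf. [9, Section 1.2]).

**Lemma.** *If $g\in W_s$ is a density, $k\in H_s$ and $a_n\to\infty$, then $g\in L_2$ and*

$$\|K_n*g-g\|^2=a_n^{-2s}\frac{\alpha^2}{(s!)^2}\|g^{(s)}\|^2+o(a_n^{-2s}). \tag{4}$$

**Proof.** The function $w(t,u)=(1-t)^{s-1}u^sk(u)/(s-1)!$ is integrable on $[0,1]\times R$, with integral $\alpha/s!$. Since $k$ is even, $K_n*g(x)=\int k(u)g(x+u/a_n)\,du$. Taylor's formula with integral remainder and the moment conditions on $k$ give

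$$a_n^s(K_n*g-g)(x)=\iint w(t,u)\,g^{(s)}(x+tu/a_n)\,dt\,du .$$

By Minkowski's integral inequality,

$$\Big\|a_n^s(K_n*g-g)-\frac{\alpha}{s!}g^{(s)}\Big\|\le\iint|w(t,u)|\;\big\|g^{(s)}(\cdot+tu/a_n)-g^{(s)}\big\|\,dt\,du .$$

The norm under the integral is at most $2\|g^{(s)}\|$, and it tends to zero because translation is continuous in $L_2$. Dominated convergence gives (4). Finally, $K_n*g-g$ and $K_n*g$ both lie in $L_2$, hence so does $g$. ∎

## Main Results

Let $\Xi=\{b_1,b_2\}$ and $p_i=P(\xi_1=b_i)$. Let $f_i$ be the conditional density of $X_1$ given $\xi_1=b_i$, and write $f_{\xi_j}=f_i$ when $\xi_j=b_i$. Every $X_j$ has the density $\bar f=p_1f_1+p_2f_2$. Its estimate and the error of that estimate are

$$\hat f_n(x,a_n)=\frac1n\sum_{j=1}^nK_n(x-X_j),\qquad J_n=E\int\big[\hat f_n(x,a_n)-\bar f(x)\big]^2dx .$$

Put $\beta_i=\|K_n*f_i-f_i\|$ and, for $\delta\ge0$,

$$T_i(\delta)=\beta_i^2\,(\delta+p_i^2),\qquad M_i(\delta)=T_i(\delta)^{1/2}+\big(\delta\|f_i\|^2\big)^{1/2}.$$

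The function $M_i$ increases with $\delta$. If $f_i\in W_s$, the Lemma shows that these quantities are finite and that

$$T_i(\delta)=\Big(a_n^{-2s}\frac{\alpha^2}{(s!)^2}\|f_i^{(s)}\|^2+o(a_n^{-2s})\Big)(\delta+p_i^2). \tag{5}$$

Thus $M_i(c_i/\sqrt n)$ and $M_i(c_i/n)$ are the quantities $M_i$ and $M_i^*$ of [1], with $o(a_n^{-2s})$ in place of $O(a_n^{-2s})$.

**Theorem 1.** *Let the observations in (1) be conditionally independent and let the $\xi_j$ be independent. Suppose that $f_1,f_2\in W_s$, $k\in H_s$ and (2) holds. Then for every $n$ and all $c_1,c_2\ge0$,*

$$J_n\le\Big(M_1\big(c_1/\sqrt n\big)+M_2\big(c_2/\sqrt n\big)\Big)^2+\frac{a_n}{n}\int k^2(x)\,dx . \tag{6}$$

**Proof.** By Definition 1 and the independence of the $\xi_j$, the vector $(X_1,\dots,X_n)$ has the density

$$E\prod_{j=1}^nf_{\xi_j}(x_j)=\prod_{j=1}^n\bar f(x_j).$$

So the observations are an independent sample from $\bar f$, and $J_n=U_n(\bar f)$. Now (6) follows from (3), because

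$$\|K_n*\bar f-\bar f\|\le p_1\beta_1+p_2\beta_2=M_1(0)+M_2(0).\qquad∎$$

This contains Theorem 1 of [1], whose bound has a further term $O(a_n/n)$ that may therefore be taken to be zero. The two additional hypotheses made there, a law of large numbers and a bound on the variances of the state frequencies, have not been used. One may even take $c_1=c_2=0$.

We turn to chains. Let $\nu_n(i)$ be the number of $j\le n$ with $\xi_j=b_i$. Since $\nu_n(1)+\nu_n(2)=n$, the variance $\sigma_n^2=D(\nu_n(i)/n)$ is the same for both states.

**Theorem 2.** *Let the observations in (1) have chainwise dependence, the chain being homogeneous and regular, with transition matrix $(p_{il})$ and stationary initial distribution $\pi=(p_1,p_2)$. Suppose that $f_1,f_2\in W_s$, $k\in H_s$ and (2) holds. Then $\lambda=p_{11}-p_{21}$ satisfies $|\lambda|<1$, and for every $n$*

$$\sigma_n^2\le\frac cn,\qquad\text{where}\quad c=p_1p_2\,\frac{1+|\lambda|}{1-|\lambda|}.$$

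*For any constants $c_i$ with $\sigma_n^2\le c_i/n$, in particular for $c_1=c_2=c$,*

$$J_n\le\big(M_1(c_1/n)+M_2(c_2/n)\big)^2+\frac{a_n}{n}\int k^2(x)\,dx . \tag{7}$$

**Proof.** Put $\eta_j=I_{(\xi_j=b_1)}-p_1$ and $h=f_1-f_2$. Then

$$f_{\xi_j}=\bar f+\eta_jh,\qquad E\eta_j=0,\qquad E\eta_j^2=p_1p_2,\qquad \sigma_n^2=n^{-2}\sum_{j,l\le n}E(\eta_j\eta_l).$$

For $j\ne l$ the pair $(X_j,X_l)$ therefore has the density

$$E\big[f_{\xi_j}(y)f_{\xi_l}(z)\big]=\bar f(y)\bar f(z)+E(\eta_j\eta_l)\,h(y)h(z).$$

Hence the covariance of $K_n(x-X_j)$ and $K_n(x-X_l)$ is $E(\eta_j\eta_l)\,[K_n*h(x)]^2$. Their means and variances are the same as for an independent sample from $\bar f$. Summing over $j\neq l$, dividing by $n^2$ and integrating in $x$, we obtain

$$J_n=U_n(\bar f)+\Big(\sigma_n^2-\frac{p_1p_2}{n}\Big)\|K_n*h\|^2 . \tag{8}$$

Drop the subtracted terms in (3) and (8), and use $\|K_n*f_i\|\le\beta_i+\|f_i\|$:

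$$J_n-\frac{a_n}{n}\|k\|^2\le\Big(\sum_ip_i\beta_i\Big)^2+\Big(\sum_i\sigma_n(\beta_i+\|f_i\|)\Big)^2\le\Big(\sum_iM_i(\sigma_n^2)\Big)^2 . \tag{9}$$

The last step is the triangle inequality for the sum of the plane vectors $(p_i\beta_i,\ \sigma_n\beta_i)$ and $(0,\ \sigma_n\|f_i\|)$, $i=1,2$. Since $M_i$ is increasing, (7) follows.

It remains to bound $\sigma_n^2$. The equality $|\lambda|=1$ holds only for the two permutation matrices, and these are not regular. Stationarity gives $p_1=p_{21}+\lambda p_1$, so

$$E(\eta_{j+1}\mid\xi_1,\dots,\xi_j)=p_{21}+\lambda I_{(\xi_j=b_1)}-p_1=\lambda\eta_j .$$

Thus $E(\eta_j\eta_l)=p_1p_2\lambda^{|j-l|}$, and $n\sigma_n^2\le p_1p_2\sum_{m=-\infty}^{\infty}|\lambda|^{|m|}=c$. ∎

This contains Theorem 2 of [1], again without the term $O(a_n/n)$. We close with three remarks, which the proofs above do not use.

**Remark 1.** By the Lemma, $\|K_n*\bar f\|$ and $\|K_n*h\|$ are bounded in $n$. Under the assumptions of either theorem, (3), (4) and (8) therefore give

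$$J_n=\frac{a_n}{n}\|k\|^2+a_n^{-2s}\frac{\alpha^2}{(s!)^2}\|\bar f^{(s)}\|^2+o(a_n^{-2s})+O(n^{-1}). \tag{10}$$

In particular $J_n\to0$, with the same leading terms in both cases. The advantage of the chain case noted at the end of [1] is a feature of the bounds, not of the errors.

**Remark 2.** Two points in the printed statements of [1] need interpretation.

* Theorem 1 there also equates its bound with an otherwise undefined symbol $u(a_n)$. We read this as a name for the bound. It cannot be an equality for $J_n$ when $c_1>0$: for $a_n=n^{1/(2s+1)}$ the bound has order $n^{-1/2}$, whereas $J_n=o(n^{-1/2})$ by (10).
* In Theorem 2 there, the formula for $T_i^*$ is printed with $T_i^{*1/2}$ on its left side. We read $T_i^*$, in agreement with Theorem 1. The literal reading would give $J_n=O(a_n^{-4s}+a_n/n)$. For $a_n=\log(n+1)$ this contradicts (10), since a density is not a polynomial and so $\|\bar f^{(s)}\|>0$.

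**Remark 3.** The proof of Theorem 1 applies unchanged to $r$ states, the setting of [2]. Inequality (9) also extends to conditionally independent observations with any stationary $r$-state controlling sequence and $f_1,\dots,f_r\in W_s$. One replaces $\sigma_n$ in the $i$-th summand by $\sigma_{n,i}=[D(\nu_n(i)/n)]^{1/2}$.

Indeed, the pair density $E[f_{\xi_j}(y)f_{\xi_l}(z)]$ shows that for $j\ne l$ the covariance of $K_n(x-X_j)$ and $K_n(x-X_l)$ equals that of $K_n*f_{\xi_j}(x)$ and $K_n*f_{\xi_l}(x)$. Adding the variances of the latter variables, we see that the covariances contribute to $J_n$ at most

$$E\Big\|\sum_i\Big(\frac{\nu_n(i)}n-p_i\Big)K_n*f_i\Big\|^2\le\Big(\sum_i\sigma_{n,i}\,(\beta_i+\|f_i\|)\Big)^2 .$$

The same plane vectors, with $\sigma_{n,i}$ in place of $\sigma_n$, finish the argument.
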